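# How Much of a Record Must Its Owner Upload? Near-Optimal Multi-Round Feature Selection Based on Fully Homomorphic Encryption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency-based feature selection looks for a minimal set of features that still determines the class of every record. Wakiyama, I and Sakamoto outsource this task in one round by sending the whole table to an analyst under fully homomorphic encryption. When the $n$ records belong to $n$ different owners, each owner then uploads all $k$ of its feature values. This study asks how much of that upload is necessary, and answers the question for every number of rounds. With $p$ rounds, the optimal upload per owner is
$$\min\{k^{1/p},\,n^{1/(p-1)}\}$$
bits, up to polylogarithmic factors. Our protocol decrypts nothing before the final result, and the analyst's running time stays near-linear. The matching lower bound is unconditional and holds even without a privacy requirement. For $n=k$, polylogarithmic upload therefore takes $\Theta(\log k/\log\log k)$ rounds. We also show that the freedom to reorder the features is essential: reproducing backward elimination in a prescribed order with such an upload takes $k^{1/3-o(1)}$ rounds or more.

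## 1 Introduction

A record may have millions of features of which few are needed for classification. Genomic data are a typical case. They are also sensitive, and each record naturally belongs to a different person. Fully homomorphic encryption (FHE) allows such owners to pool encrypted records and let an untrusted analyst select the features.

Wakiyama, I and Sakamoto [1] give a near-linear algorithm for the analyst. It simulates CWC [3], which visits the features one by one and deletes each whose removal leaves the data consistent. Their protocol has a single round and is stated for one owner, and they name the extension to more parties as future work. If many owners encrypt under a common public key, it applies unchanged. Every owner must then send a ciphertext for every feature, including all those about to be discarded.

In this study, we ask whether the analyst needs the whole table. Testing one given feature set for consistency requires only a short fingerprint of each record. However, each test made by CWC depends on the earlier answers, so fingerprinting the tests separately takes $k$ rounds and saves nothing.

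We show that one round does require essentially the whole table, whereas two rounds need only about $\sqrt{k}$ encrypted bits per owner, three need about $k^{1/3}$, and so on. These exponents are optimal when $n\ge k$. The reason given in [1] for avoiding interaction is the risk of decrypting messages crafted by the analyst. That risk does not arise in our extra rounds, because the owners never decrypt.

## 2 Related Works and Our Contributions

Ono et al. [2] gave a two-party FHE protocol for CWC, and [1] made the computation fully outsourced and near-linear. Both operate on an encryption of the complete table. Other private feature selection protocols are surveyed in [4]. We know of no earlier trade-off between rounds and upload for finding a minimal consistent subset.

Such trade-offs have been studied for approximate matching [5, 6] and maximum coverage [7]. The closest problem is maximal independent set in a graph on $N$ vertices, with one player per vertex. For it, Assadi, Kol and Zhang [8] proved that $p$ rounds require $\Omega(N^{1/20^{p+1}})$ bits from some player. There a player holds many constraints of size two, while our constraints can involve any number of features and arise from pairs of records held by different owners.

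Put $\rho=\min\{k^{1/p},n^{1/(p-1)}\}$, with $\rho=k$ for $p=1$. Table 1 lists our results. The notation $\tilde O$ hides factors polynomial in $\log(kn/\delta)$, where $\delta$ is the error probability. It suffices to consider $p\le\log k$, since $\rho$ is bounded by a constant at the end of that range.

**Table 1.** Upload per owner, where $m=\min\{k,n\}$.

| Result | Output | Rounds | Upload | Analyst's time |
|---|---|---|---|---|
| Wakiyama et al. [1] | CWC, prescribed order | 1 | $k+1$ | $O(kn\log^3 n)$ |
| Theorem 1 | CWC, random order | $p$ | $\tilde O(k^{1/p})$ | $\tilde O(kn)$ |
| Theorem 2 | a minimal consistent subset | $p$ | $\tilde O(\rho)$ | $\tilde O(kn)$ |
| Theorem 3 | any minimal consistent subset | $p$ | $\Omega(\rho/p^2)$ | unrestricted |
| Theorem 4 | CWC, prescribed order | $p$ | $\Omega(m/(p^3\log m))$ | unrestricted |

Several ingredients come from earlier work. Bercea et al. [9] sample vertices to make hyperedges small, and Ahn et al. [10] simulate a random greedy order in a few batches. Recovering the difference of two strings from linear syndromes goes back to Körner and Marton [11]. The first round of our improved protocol uses the nested subsampling of $\ell_0$-samplers [12].

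In Theorem 3, we follow [8] in sampling the messages of absent players and averaging their information over many subinstances. Our additions are a hard table whose width grows by only a factor $b$ per round against uploads of about $b$ bits, and an analysis whose errors merely add over the rounds. Together these give the exact exponent. Theorem 4 combines a pointer-chasing bound [15] with the familiar simulation of gates by greedy choices [13]. See [14] for a streaming lower bound in the same spirit.

## 3 Preliminaries

### 3.1 Consistency-Based Feature Selection

Let $D=\{d_1,\dots,d_n\}$ be records with binary features $F=\{f_1,\dots,f_k\}$ and a binary class $C$, where $k,n\ge4$. A set $S\subseteq F$ is *consistent* if any two records that agree on $S$ have the same class. It is *minimal* if no proper subset is consistent. We assume that $F$ is consistent.

We write $x\cdot 1_S$ for the vector $x\in\{0,1\}^F$ with its entries outside $S$ set to zero. Logarithms are binary, and $[b]=\{1,\dots,b\}$.

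**Algorithm 1: CWC over plaintexts**

1. $S\leftarrow F$.
2. For each feature $f$ in the given order, if $S\setminus\{f\}$ is consistent, then $S\leftarrow S\setminus\{f\}$.
3. Return $S$.

Supersets of consistent sets are consistent, so the output is minimal for every order.

### 3.2 Communication Model

Owner $i$ holds $d_i$ and its class. All parties share public coins, chosen independently of the data. In each *round*, the owners simultaneously send messages to the analyst, who answers with a broadcast. After the last round, the analyst produces the result.

Message lengths may depend on the owner and the round, but they are fixed in advance, since encryption would not hide a length that depended on the data. The *upload* of an owner is its total message length over all rounds.

### 3.3 Computation on FHE

As in [1], data are encrypted bitwise and time is the number of Boolean gates evaluated. The secret key belongs to a receiver who sees only the final result and does not collude with the analyst. Our upper bounds count encrypted bits. Our lower bounds count transmitted bits in arbitrary protocols, cryptographic or not.

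Batcher's network [16] sorts $n$ strings of $\ell$ bits with $O(n\ell\log^2n)$ gates. We use it in the following routine.

$\mathrm{Select}(g,v,c)$ receives, for each record $i$, a vector $v_i\in\{0,1\}^B$ and two strings $g_i,c_i$ of $\tilde O(1)$ bits. It runs Algorithm 1 on the ordered feature set $B$, with $c_i$ as the class and $g_i$ as an extra feature that is never deleted.

The prefix and suffix labels of [1] implement this with $\tilde O(n(|B|+1))$ gates. Sorting, scanning and sorting back replaces pairs of labels by $O(\log n)$-bit labels with the same equalities. A backward sweep thus labels every suffix of $B$. A forward sweep maintains a label for $g_i$ together with the processed features, each multiplied by its selection bit. Each consistency test sorts by the two labels and compares neighbors.

We also need BCH syndromes. Let $\kappa=\lceil\log(k+1)\rceil$, and assign distinct nonzero elements $\alpha_f\in GF(2^\kappa)$ to the features. Fix
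$$w=\lceil\log(2k^2n^2/\delta)\rceil,\qquad \sigma_G(x)=\Big(\sum_{f\in G}x(f)\alpha_f^{\,j}\Big)_{j=1}^{2w}\quad(G\subseteq F).$$
The map $\sigma_G$ is linear over $GF(2)$ and has $2w\kappa$ output bits. If $x$ has at most $w$ ones in $G$, the Berlekamp–Massey algorithm [17] computes $\prod_{f\in G:\,x(f)=1}(1-\alpha_fX)$ from $\sigma_G(x)$ in time $\mathrm{poly}(w,\kappa)$. Evaluating this polynomial at each $\alpha_f^{-1}$ recovers $x|_G$. The whole decoder is a circuit of $\tilde O(|G|+1)$ gates.

## 4 Method

### 4.1 Recovering Differences on FHE

Suppose that CWC is processing a block of features, and that a random set $U$ will be processed later. Records that differ on $U$ cannot conflict yet. Records that agree on $U$ are likely to be close everywhere, so their differences can be recovered from short syndromes. These differences are all that CWC needs.

For integers $q\ge2$ and $r\ge1$, a *$(q,r)$-partition* is drawn as follows. Each feature receives $r$ independent uniform digits from $\{0,\dots,q-1\}$. For $0\le t<r$, let $U_t$ consist of the features whose first $t$ digits are zero, and let $U_r=\emptyset$. The $t$-th *block* is $B_t=U_{t-1}\setminus U_t$. Its *bucket* $B_{t,a}$ consists of its features with $t$-th digit $a$.

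**Lemma 1.** Let $x_1,\dots,x_n$ pairwise differ in at most $q^r$ features. With probability at least $1-n^2rq2^{-w}$, the following holds for all $t$ and $a$: any two of the vectors that agree on $U_t$ differ in at most $w$ features of $B_{t,a}$.

*Proof.* Fix $t$, $a$ and a pair of vectors, and let $E$ be the set on which they differ.

Let $t<r$. Then $B_{t,0}$ is empty, so assume $a\ne0$. Condition on $E'=E\cap(U_t\cup B_{t,a})$. Each element of $E'$ lies in $U_t$ independently with probability $1/2$. A violation requires $|E'|>w$ and $E'\cap U_t=\emptyset$, which has probability at most $2^{-w}$.

Let $t=r$. Each feature lies in $B_{r,a}$ with probability $q^{-r}$. A violation has probability at most $\binom{|E|}{w+1}q^{-r(w+1)}\le 1/(w+1)!\le2^{-w}$.

A union bound completes the proof. $\square$

**Lemma 2.** Let $g_1,\dots,g_n$ be $w$-bit labels such that vectors $x_i$ with equal labels differ in at most $w$ features of each bucket of $B_t$. From the labels and the syndromes $\sigma_{B_{t,a}}(x_i)$, a circuit of $\tilde O(n(|B_t|+q))$ gates computes vectors $v_i$ such that
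$$\mathrm{Select}(g,v,c)=\mathrm{Select}(g,x|_{B_t},c)\quad\text{for every }c.$$

*Proof.* Let $i^*$ be the least index with label $g_i$. Sort by $(g_i,i)$, carrying the syndromes along. In one scan, copy the syndromes of $i^*$ to every member of its group, and then sort back. By linearity we obtain the syndromes of $x_i\oplus x_{i^*}$. Decoding each bucket gives $v_i=(x_i\oplus x_{i^*})|_{B_t}$.

Only pairs with $g_i=g_j$ affect Select. For these, $v_i\oplus v_j=(x_i\oplus x_j)|_{B_t}$, so every consistency test has the same answer. $\square$

### 4.2 A Basic Multi-Round Protocol

Algorithm 2 processes one block per round. The set $S$ is represented by its encrypted indicator vector. Each owner encrypts its record once, keeps these ciphertexts, and computes all its messages homomorphically from them and from the broadcasts.

**Algorithm 2: Private CWC in $r$ rounds**

*Input:* a consistent table whose records $x_i$, with classes $c_i$, pairwise differ in at most $\Delta$ features.

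1. Let $q=\lceil\Delta^{1/r}\rceil$. Publicly draw a $(q,r)$-partition, a random order inside each block, and independent uniform $w\times k$ matrices $\Phi_1,\dots,\Phi_r$ over $GF(2)$. Set $S\leftarrow\emptyset$.
2. For $t=1,\dots,r$:
   - Owner $i$ sends $g_i=\Phi_t(x_i\cdot1_{S\cup U_t})$, the syndromes $\sigma_{B_{t,a}}(x_i)$ for all $a$, and $c_i$.
   - The analyst computes $v$ by Lemma 2 and adds $\mathrm{Select}(g,v,c)$ to $S$.
   - The analyst broadcasts the $|B_t|$ new encrypted indicator bits.
3. Return the encrypted $S$.

**Theorem 1.** Let $2\le\Delta\le k$ and $1\le r\le\log k$. With probability at least $1-\delta$, Algorithm 2 returns the output of CWC for a uniformly random feature order. Each owner uploads
$$O\big(r\,\Delta^{1/r}\log k\,\log(kn/\delta)\big)$$
encrypted bits and evaluates $\tilde O(k)$ gates. The analyst evaluates $\tilde O(kn)$ gates and broadcasts $k$ encrypted bits. The choice $\Delta=k$ is valid for every table.

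*Proof.* Order the features by $B_1,\dots,B_r$ and the orders inside the blocks. By symmetry, this order is uniform. Let $S_t$ be the set that plaintext CWC selects from the first $t$ blocks. It does not depend on the matrices.

For a fixed nonzero vector $z$, we have $\Pr[\Phi_tz=0]=2^{-w}$. Hence, except with probability $n^2r2^{-w}\le\delta/2$, each $\Phi_t$ is injective on the set of vectors $x_i\cdot1_{S_{t-1}\cup U_t}$. Since $rq\le k^2$, the conclusion of Lemma 1 also fails with probability at most $\delta/2$.

Assume that neither failure occurs, and that $S=S_{t-1}$ at the start of round $t$. Two labels are then equal exactly when the records agree on $S_{t-1}\cup U_t$. In particular, Lemma 2 applies. While plaintext CWC processes $B_t$, its current set outside $B_t$ is exactly $S_{t-1}\cup U_t$. Select therefore makes the same decisions, and the round ends with $S=S_t$.

Each message has $w+2qw\kappa+1$ bits. An owner spends $O(kw)$ gates per fingerprint and $O(kw\kappa)$ gates on all syndromes. The analyst spends $\sum_t\tilde O(n(|B_t|+q))=\tilde O(kn)$ gates. $\square$

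The extra rounds do not weaken confidentiality. Every honest message is a public function of the broadcasts and the sender's encrypted record. Thus the analyst, even if it deviates and colludes with some owners, could generate its entire view from the ciphertexts that the one-round protocol hands over. IND-CPA security therefore hides the honest records from it, as long as it does not see the decrypted result. As in [1], this does not certify that the analyst computed the right function.

### 4.3 Improved Protocol for Wide Tables

When $n$ is much smaller than $k$, it pays to spend the first round finding a consistent set $A$ of fewer than $n$ features. This set stays encrypted, and the confidentiality argument above still applies.

**Algorithm 3: Improved protocol, for $p\ge2$ and $n\le k$**

1. Let $r=\lceil\log k\rceil$. Publicly draw a $(2,r)$-partition and a uniform $w\times k$ matrix $\Phi$.
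2. In a single round, owner $i$ sends $g^t_i=\Phi(d_i\cdot1_{U_t})$ for $t=0,\dots,r$, and the syndromes of $d_i$ on all buckets.
3. For each $t\in[r]$, the analyst computes $v$ by Lemma 2 with labels $g^t$, and sets $A_t=\mathrm{Select}(g^t,v,g^{t-1})$. It broadcasts the encrypted indicator of $A=\bigcup_tA_t$.
4. Run Algorithm 2 for $p-1$ rounds on $x_i=d_i\cdot1_A$, with the original classes, $\Delta=n$, and fresh coins.

**Theorem 2.** For $1\le p\le\log k$, there is a $p$-round FHE protocol that returns a minimal consistent subset with probability at least $1-\delta$. Each owner uploads $\tilde O(\rho)$ encrypted bits and evaluates $\tilde O(k)$ gates. The analyst evaluates $\tilde O(kn)$ gates and broadcasts at most $2k$ encrypted bits.

*Proof.* If $\rho=k^{1/p}$, use Theorem 1. Otherwise $p\ge2$ and $n\le k$, and we use Algorithm 3 with $\delta/2$ in place of $\delta$.

As before, except with probability $\delta/2$, the conclusion of Lemma 1 holds and, for every $t$, equality of the labels $g^t$ means agreement on $U_t$. Then $A_t$ is a minimal subset of $B_t$ such that $U_t\cup A_t$ separates the same pairs of records as $U_{t-1}$.

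Take two records with different feature vectors, and the largest $t$ for which they differ on $B_t$. They agree on $U_t$ and differ on $U_{t-1}$, so they differ on $A_t$. Hence $A$ is consistent.

Let $n_t$ be the number of distinct restrictions of the records to $U_t$. Add the features of $A_t$ to $U_t$ one at a time. By minimality, each addition increases the number of distinct restrictions. Thus $|A_t|\le n_{t-1}-n_t$, and summing gives $|A|\le n-1$.

Theorem 1 therefore applies in Step 4, with upload $\tilde O(n^{1/(p-1)})$. Its output is minimal for the masked table and so contains no all-zero column. It is thus a subset of $A$, and is a minimal consistent subset of the original table too. Steps 1–3 add $O(w\log^2k)$ uploaded bits and stay within the stated gate counts. $\square$

### 4.4 Optimality of the Trade-off

Our hard tables encode families of nonempty sets. Each set becomes a record of class 1, namely its indicator vector, and there is at least one all-zero record of class 0. A feature set is consistent exactly when it intersects every set in the family.

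For one round, let one owner hold $\{j\}$ and another hold $Z\cup\{*\}$, where $j\in[b]$ and $Z\subseteq[b]$. Every minimal consistent subset has size one if $j\in Z$, and size two otherwise. The second owner does not know $j$, so it has to describe much of $Z$. We now nest this example so that the owners at each level need one more round to learn their index.

**The hard table.** The features are the nodes of the complete $b$-ary tree of height $h\ge1$, where $b\ge2$. Write $uj$ for the $j$-th child of $u$. For $y\in\{0,1\}$, define a distribution $\mu_h^y$ as follows.

1. Each internal node $u$ draws an independent uniform *pointer* $J_u\in[b]$.
2. The nodes $uJ_u$ are *active*. The root is active if $y=1$. No other node is active.
3. Each internal node $u$ independently draws $Z_u\in\{0,1\}^b$, uniformly subject to the condition that $Z_u[J_u]=0$ if and only if $u$ is active.

Delete the tree edges from each $u$ to $uJ_u$. Let $W_u$ be the set of nodes reachable downward from $u$ in the remaining forest, including $u$. The family consists of the sets
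$$e_u=\{u\}\cup\bigcup_{j:\,Z_u[j]=1}W_{uj}\quad(u\text{ internal}),\qquad e_u=\{u\}\quad(u\text{ an active leaf}).$$

**Lemma 3.** Every minimal consistent subset of this table has exactly $N+y$ elements, where $N$ is the number of internal nodes.

*Proof.* There are $N+y$ active nodes. Their sets $W_u$ are distinct components of the forest. If $u$ is active, then $e_u\subseteq W_u$, so the sets $e_u$ of active nodes are pairwise disjoint. If $u$ is internal and inactive, then $e_u\supseteq W_{uJ_u}\supseteq e_{uJ_u}$, so $e_u$ imposes no further condition. A minimal consistent subset therefore consists of one element from each active set. $\square$

**The game.** There is one player for each internal node $u$. It sees $Z_u$ and the pointers of all proper descendants of $u$, which together determine $e_u$. It does not see $J_u$. Each node of height one also has a *helper*, a player who sees that node's pointer and so knows the corresponding singleton.

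The players have public coins and write simultaneously on a blackboard for $h$ rounds. Their messages have fixed lengths, totaling at most $s$ bits per player. The *view* consists of the coins, the blackboard, and all pointers. Let $\varepsilon_h$ be the supremum, over protocols, of the total variation distance (TV) between the views under $\mu_h^0$ and $\mu_h^1$. Put $\varepsilon_0=0$.

The difficulty is that a player knows all the pointers below it and can use its messages to assist its descendants. The next proof shows that this assistance is spread too thinly.

**Lemma 4.** For $h\ge1$, we have $\varepsilon_h\le\varepsilon_{h-1}+2\sqrt{s/b}$.

*Proof.* By conditioning on the coins, we may assume that the protocol is deterministic. We use the following notation:

- $J$ and $Z$ are the pointer and the vector of the root.
- $X_j$ consists of all pointers and vectors in the subtree of the root's $j$-th child, and $K_j$ consists of its pointers alone.
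- $X=(X_1,\dots,X_b)$ and $K=(K_1,\dots,K_b)$.
- $T=(T_1,\dots,T_{h-1})$ is the blackboard before the last round.

Choose $y$ uniformly. Then $Z$ is uniform and independent of $(J,X)$, and $y=1-Z[J]$.

Let $P_j$ be the law of $(X,Z,T)$ given $J=j$. Under $P_j$ the subtrees are independent, with $X_j\sim\mu_{h-1}^1$ and the others distributed as $\mu_{h-1}^0$. Let $P_0$ be the corresponding law when all subtrees are distributed as $\mu_{h-1}^0$. For $h\ge2$, no player sees $J$, so the protocol can be run in this experiment too. For $h=1$, the variables $X,K,T$ are empty and $P_0=P_j$.

*Step 1: the advantage is a bias of $Z$.* Let $R$ be the set of vectors $z$ such that the root player, given $(z,K)$ and the actual earlier blackboard, would send its actual message in each of the $h$ rounds. This set is determined by the view. It is also a function of $(K,T,Z)$. Put
$$\beta_j=\Big|\frac1{|R|}\sum_{z\in R}(-1)^{z[j]}\Big|\in[0,1].$$
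Only the root player sees $Z$. Hence, for fixed $(J,X)$, the vectors that produce the actual blackboard are exactly those in $R$. So $Z$ is uniform on $R$ given the view. The distance between the two laws of the view is therefore
$$\mathbb E\,\big|\Pr[y=1\mid\text{view}]-\Pr[y=0\mid\text{view}]\big|=\frac1b\sum_{j}\mathbb E_{P_j}\beta_j.\tag{1}$$

*Step 2: the biases are small under $P_0$.* For fixed $X$, the possible sets $R$ partition $\{0,1\}^b$ into at most $2^s$ parts. Thus $H(Z\mid X,R)\ge b-s$. A bit of bias $\beta$ has entropy at most $1-\beta^2/(2\ln2)$, so subadditivity gives $\sum_j\mathbb E_{P_0}\beta_j^2\le2s\ln2$. By Cauchy–Schwarz,
$$\frac1b\sum_j\mathbb E_{P_0}\beta_j\le\sqrt{2\ln2\cdot s/b}.\tag{2}$$
This proves the case $h=1$.

For $h\ge2$, it remains to compare $P_j$ with $P_0$. Under both laws $Z$ is uniform and independent of $X$, and we fix its value throughout Steps 3–5.

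*Step 3: outside messages say little about a typical subtree.* Split $T_t$ into the messages $M_{j,t}$ of the players in subtree $j$ and all other messages $O_{j,t}$. Computing under $P_0$, define
$$\eta_j=\sum_{t<h}I(X_j;O_{j,t}\mid T_{<t},M_{j,t}).$$
Since $M_{j,t}$ is a function of $(X_j,T_{<t})$, the chain rule gives
$$I(X_j;T)=\eta_j+\sum_{t<h}H(M_{j,t}\mid T_{<t}).$$
The subtrees are independent, and the root player sends at most $s$ bits. Therefore
$$\sum_jI(X_j;T)\le I(X;T)\le H(T)\le s+\sum_j\sum_{t<h}H(M_{j,t}\mid T_{<t}).$$
Comparing the last two displays, we obtain
$$\sum_j\eta_j\le s.\tag{3}$$

*Step 4: a protocol for the smaller game.* Let the players of subtree $j$ run the first $h-1$ rounds by themselves. After round $t$, they use public coins to sample $O_{j,t}$ from $P_0(\,\cdot\mid T_{<t},M_{j,t})$. If the condition has probability zero, they use a fixed string of the right length. This is a valid protocol for the game of height $h-1$.

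Let $Q_j^y$ be the resulting law of $(X_j,T)$ when $X_j\sim\mu_{h-1}^y$. The pair $(K_j,T)$ is a function of the view of this game. With subscripts indicating marginals, we thus have
$$\mathrm{TV}_{K_j,T}(Q_j^0,Q_j^1)\le\varepsilon_{h-1}.\tag{4}$$
Under $P_0$ and $Q_j^0$, the input $X_j$ has the same law and the messages $M_{j,t}$ follow the same rule. Only the conditional laws of the $O_{j,t}$ differ. By the chain rule, the Kullback–Leibler divergence of $P_0$ from $Q_j^0$ on $(X_j,T)$ is exactly $\eta_j$. Pinsker's inequality gives
$$\mathrm{TV}_{K_j,T}(P_0,Q_j^0)\le\sqrt{\eta_j\ln2/2}.\tag{5}$$

*Step 5: the two experiments have the same likelihood ratio.* For given values of $(K_j,T)$, let $\Gamma_y(K_j,T)$ be the $\mu_{h-1}^y$-probability of the following event: the subtree has pointers $K_j$, and for every $t<h$ its players answer the history $T_{<t}$ with the messages recorded in $T_t$. Then
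$$Q_j^y(K_j,T)=\Gamma_y\,\Psi(T),\qquad P_0(K,T)=\Gamma_0\,\Psi'(K,T),\qquad P_j(K,T)=\Gamma_1\,\Psi'(K,T).$$
Here $\Psi$ is the product of the sampling probabilities in Step 4. The factor $\Psi'$ is the product of the analogues of $\Gamma_0$ for the other subtrees and the indicator that the root player's messages agree with $T$. This factorization holds because the root player sees $X_j$ only through $K_j$.

Let $\varphi=\max\{0,1-\Gamma_1/\Gamma_0\}$, with $\varphi=0$ when $\Gamma_0=0$. This is a function of $(K_j,T)$ with values in $[0,1]$. Writing total variation as the sum of the positive parts of the differences, we get
$$\mathrm{TV}_{K,T}(P_0,P_j)=\mathbb E_{P_0}\varphi,\qquad \mathrm{TV}_{K_j,T}(Q_j^0,Q_j^1)=\mathbb E_{Q_j^0}\varphi.$$
By (4) and (5), the first quantity is at most $\varepsilon_{h-1}+\sqrt{\eta_j\ln2/2}$. Now (3) and Cauchy–Schwarz yield
$$\frac1b\sum_j\mathrm{TV}_{K,T}(P_0,P_j)\le\varepsilon_{h-1}+\sqrt{(\ln2/2)\,s/b}.\tag{6}$$

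Finally, average (6) over $Z$. Since $\beta_j\in[0,1]$ is a function of $(K,T,Z)$, the quantity (1) is at most the sum of the right sides of (2) and (6). The lemma follows from $\sqrt{2\ln2}+\sqrt{\ln2/2}<2$. $\square$

**Theorem 3.** Suppose that a $p$-round protocol returns some minimal consistent subset of every consistent table with probability at least $2/3$. Then the average upload $\bar s$ of the owners is $\Omega(\rho/p^2)$.

*Proof.* Every owner must send at least one bit. Indeed, if all other records are zero with class 0, its record alone decides whether the answer is empty. We may therefore assume $\rho\ge12$.

Put $b=\lfloor\rho/6\rfloor$ and $h=p$. The hard table has fewer than $2b^p\le k$ features and at most $3b^{p-1}$ sets. The number of sets is at most $n/2$: for $p\ge2$ this follows from $\rho^{p-1}\le n$, and for $p=1$ there are exactly two sets.

At least $n/2$ owners upload at most $s=2\bar s$ bits. Assign the players of the game to these owners. Give all other owners the zero record with class 0, and set unused features to zero.

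On the blackboard, the players can simulate the analyst and the remaining owners, taking all randomness and any keys from the public coins. By Lemma 3, the size of the output then reveals $y$ with probability at least $2/3$. Hence
$$1/3\le\varepsilon_p\le2p\sqrt{s/b}$$
by Lemma 4, and so $\bar s\ge b/(72p^2)$. $\square$

Theorems 2 and 3 match up to polylogarithmic factors for all $k$, $n$ and $p$. For $n=k^{\Theta(1)}$, they show that $\Theta(\log k/\log\log k)$ rounds are necessary and sufficient for upload polylogarithmic in $k$.

### 4.5 The Cost of a Prescribed Order

The algorithm of [1] follows a given feature order, while Algorithm 2 chooses its own. We show that this difference cannot be avoided.

We use the following result [15, Corollary 1.3]. Alice holds $\pi_A:[b]\to[b]$ and Bob holds $\pi_B:[b]\to[b]$. Let $a_0=1$ and $a_\ell=\pi_\ell(a_{\ell-1})$, where $\pi_\ell$ is $\pi_A$ for odd $\ell$ and $\pi_B$ for even $\ell$. Any randomized protocol with $L-1$ alternating messages, starting with Alice, that finds the parity of $a_L$ with probability at least $2/3$ communicates $\Omega(b/L)$ bits.

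**Theorem 4.** Let $m=\min\{k,n\}$. A $p$-round protocol that returns the output of CWC in the order $f_1,\dots,f_k$, with probability at least $2/3$ on every consistent table, has average upload $\bar s=\Omega(m/(p^3\log m))$.

*Proof.* Let $L=p+2$, and let $b=2^\nu\ge2$ be the largest power of two with $3Lb\le m/2$. If there is none, the bound follows from $\bar s\ge1$. Identify $[b]$ with $\{0,1\}^\nu$.

Introduce features $u_{\ell,a}$ for $0\le\ell\le L$ and $a\in[b]$, and features $u'_{\ell,i,c}$ for $\ell\in[L]$, $i\in[\nu]$ and $c\in\{0,1\}$. Order them by layers as $u_0,u'_1,u_1,\dots,u'_L,u_L$. Encode the following sets as in Section 4.4:
$$\{u_{0,a_0}\},\qquad \{u'_{\ell,i,c}\}\cup\{u_{\ell-1,a}:\pi_\ell(a)[i]\ne c\},\qquad \{u_{\ell,a}\}\cup\{u'_{\ell,i,1-a[i]}:i\in[\nu]\},$$
where $\ell\in[L]$ in the last two forms. There are at most $3Lb$ features and at most $3Lb$ sets. Assign the sets to owners with upload at most $2\bar s$, and pad with zeros as before.

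CWC keeps a feature exactly when it is the last element of a set containing no previously kept feature. By induction on $\ell$, it keeps $u'_{\ell,i,c}$ exactly when $c=a_\ell[i]$, and keeps $u_{\ell,a}$ exactly when $a=a_\ell$. Its output therefore determines $a_L$.

Only the $2L\nu$ sets of the second form depend on the functions. Alice simulates their owners for odd $\ell$, Bob does so for even $\ell$, and both simulate all other parties. The $t$-th message between them carries what the sender's owners send in rounds $t-1$ and $t$, where those rounds exist. Thus $p+1=L-1$ messages suffice, with the answer appended to the last.

The total length is at most $4L\nu\bar s+1$, and this must be $\Omega(b/L)$. Since $\bar s\ge1$, $b=\Theta(m/p)$ and $\nu\le\log m$, the theorem follows. $\square$

## 5 Discussion

We determined, up to polylogarithmic factors, how much each owner must upload to find a minimal consistent feature subset in a given number of rounds. For one round, sending the whole table as in [1] is optimal up to a constant factor. This cost is due to minimality, since the first round of Algorithm 3 already finds a consistent set of at most $n-1$ features with polylogarithmic upload. For $n=k$ and such an upload, a minimal set takes $\Theta(\log k/\log\log k)$ rounds. The particular minimal set defined by a prescribed order takes at least $k^{1/3-o(1)}$.

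The savings have a price. The owners must stay online, receive a common broadcast of $O(k)$ ciphertexts, and evaluate $\tilde O(k)$ gates each, so the computation is no longer fully outsourced in the sense of [1]. A random order may also select less useful features than an order based on relevance. Our results are asymptotic, and we have not implemented the protocols. Because of the logarithmic factors, they reduce the upload only for wide records.

Two questions remain open. One is to close the polylogarithmic gap between Theorems 2 and 3. The other concerns a few owners who each hold many records. Our protocols apply to them record by record, but the lower bound assumes one record per owner, and such owners may be able to do better.
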